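# On Straight Lines and Algebraic Curves in the Error Surfaces of Tanh Networks

Claude

*Autonomous unpublished manuscript*

**Chen, Lu, and Hecht-Nielsen asked whether the error surface of a multilayer perceptron is generated by straight lines, as a cylinder is. This paper answers the question for *tanh* networks of any depth. When the inputs have a density on a compact set, the surfaces of mean squared, median, and supremum error are never generated. For $P$ distinct training inputs not lying in a hyperplane, the squared error and cross-entropy surfaces are generated exactly when some hidden layer has at least $P$ units. Below this width, almost every weight vector lies on no algebraic curve that preserves the training outputs, however far the number of weights exceeds $P$. Having at least $P$ units on the last hidden layer is necessary and sufficient for all typical weight vectors with equal training outputs to be joined by exactly level splines. For one hidden layer and almost every choice of $P$ inputs in $R^n$, a separate analysis covers all weight vectors. It shows that the width needed to move a nonredundant hidden unit along a level spline is exponential in $P/n$, up to a logarithmic factor in the exponent.**

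## 1 Introduction

We consider multilayer perceptrons with $K\ge3$ layers. Layer $l$ has $M_l$ units, with $M_1=n$, $M_K=m$, and $M_l\ge2$ on the hidden layers. The net input of unit $i$ on layer $l>1$ is

$$I_{li}=\sum_{j=0}^{M_{l-1}}w_{lij}\,z_{(l-1)j}$$

where $z_{l0}=1$, $z_{1j}=x_j$, and $z_{li}=\tanh I_{li}$ on the hidden layers. The network output $\mathbf y(\mathbf x,\mathbf w)$ has components $y_i=I_{Ki}$. The weight vector $\mathbf w$ ranges over $W=R^q$.

Performance will be measured in two settings. In the first, inputs have a probability density $\rho$ on a compact set $A\subset R^n$, and the target is a function $f:A\to R^m$ in $L_2(\rho)$. We write $F_2$ and $F_{\rm m}$ for the mean and median of $|f-\mathbf y|^2$. For bounded $f$ we write $F_\infty$ for the supremum of $|f-\mathbf y|$ over the set where $\rho>0$.

In the second setting there are $P\ge2$ distinct training inputs $\mathbf x_\mu$. The *training error* is either the squared error or the cross-entropy,

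$$\sum_{\mu=1}^P|\mathbf y(\mathbf x_\mu,\mathbf w)-\mathbf f_\mu|^2
\qquad\text{or}\qquad
\sum_{\mu=1}^P\ln\sum_{c=0}^m e^{\,y_c(\mathbf x_\mu,\mathbf w)-y_{c_\mu}(\mathbf x_\mu,\mathbf w)}$$

Here $y_0=0$, and the targets $\mathbf f_\mu$ and labels $c_\mu\in\{0,\dots,m\}$ are arbitrary.

Chen *et al.* (1993) observed that such surfaces contain straight lines at special points, for instance where a hidden unit has no outgoing weights. They asked whether the whole surface is swept out by lines, and suggested that this could be a way to understand its geometry.

Related questions have since become prominent. Trained networks can often be joined by polygons or Bézier curves of nearly constant error (Garipov *et al.* 2018; Draxler *et al.* 2018), and sometimes by one segment after their units are permuted (Entezari *et al.* 2022). Proofs of connectivity commonly assume a layer at least as wide as the training set (Nguyen 2019), or assume that some units can be spared (Kuditipudi *et al.* 2019; Nguyen *et al.* 2021; Şimşek *et al.* 2021). One might hope that a large number of weights would do instead. Near almost every point, the weight vectors with the same training outputs form a manifold of dimension at least $q-mP$ (compare Cooper 2021). We show that, for exactly level splines, this dimension is not enough.

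The closest rigidity results concern the recovery of weights from the input–output function (Sussmann 1992; Fefferman 1994; Vlačić and Bölcskei 2021) or from $2q+1$ generic samples (Grohs and Trödler 2026). Our results for training sets apply when $P$ is far smaller than $q$, where the weights cannot be recovered.

In Section 2 we answer the question of Chen *et al.* in their original setting. In Section 3 we find the constraints that every level line or spline must obey. These lead in Section 4 to exact width thresholds at typical weight vectors. Section 5 treats all weight vectors of a network with one hidden layer, and Section 6 discusses the implications.

## 2 Performance Surfaces Are Not Generated

**Definition 1.** A *generator* is a straight line contained in the graph of the performance function. The surface is *generated* if each of its points lies on a generator.

Our performance functions are nonnegative, so generators are horizontal. We identify them with the lines in $W$ along which performance is constant.

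We first record a familiar fact about ranks (compare Nguyen and Hein 2017). Let $Z_l$ be the $P\times(M_l+1)$ matrix with entries $z_{lj}(\mathbf x_\mu,\mathbf w)$.

**Lemma 1.** *For all $\mathbf w$ outside a closed set of measure zero, every hidden unit takes $P$ distinct values on the training inputs, and $Z_l$ has rank $\min(P,M_l+1)$ for every hidden layer $l$.*

**Proof.** If $s_1,\dots,s_P$ are distinct reals, the vectors $(\tanh(s_\mu+b))_\mu$, $b\in R$, span $R^P$. Indeed, a relation $\sum_\mu c_\mu\tanh(s_\mu+b)=0$ would continue to complex $b$, where its terms have different poles.

Give all units on layer 2 the same nonbias weights, chosen to separate the inputs. Let each later hidden unit read only unit 1 of the preceding layer, with weight 1. Every hidden unit then takes distinct values, and the biases can be chosen one at a time to give the stated ranks. These properties are implied by the nonvanishing of finitely many analytic functions of $\mathbf w$, none of which is identically zero. □

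**Theorem 1.** *Let $F$ be $F_2$, $F_{\rm m}$, or $F_\infty$. For every architecture, density, and target allowed in Section 1, there is a nonempty open set of weight vectors $\mathbf w$ such that*

$$\liminf_{t\to\infty}F(\mathbf w+t\mathbf v)>F(\mathbf w)\qquad\text{for all }\mathbf v\ne0$$

*In particular, the performance surface is not generated.*

**Proof.** A *clamping* $S$ overrides the outputs of a nonempty set of hidden units with values $\pm1$. Write $\mathbf y^S$ for the resulting network output.

Set all biases and all weights of layer 2 to zero. Then $\mathbf y=0$, and each $\mathbf y^S$ is an analytic function of the remaining weights that does not depend on $\mathbf x$. This function is not identically zero. To see this, take a highest clamped unit, put weight 1 along one path from it to an output, and put 0 elsewhere.

There are finitely many clampings, so we can choose the remaining weights to make every $\mathbf y^S$ nonzero. Given a large number $B$, scale the output weights so that every $|\mathbf y^S|$ exceeds $B$. On a neighborhood of this weight vector,

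$$|\mathbf y(\mathbf x,\mathbf w)|\le1,\qquad|\mathbf y^S(\mathbf x,\mathbf w)|\ge B\qquad\text{for all }\mathbf x\in A\text{ and all }S\tag{2.1}$$

Apply Lemma 1 with more points than there are units. It gives a nonempty open subset of the neighborhood on which $1,z_{l1},\dots,z_{lM_l}$ are linearly independent functions of $\mathbf x$ for each $l<K$. Take $\mathbf w$ in this subset.

Fix $\mathbf x$ and $\mathbf v\ne0$, and let $t\to\infty$. If the outputs of layer $l-1$ converge exponentially fast to limits $z_j^\infty$, then

$$I_{li}=\sum_jw_{lij}z_j^\infty+t\sum_jv_{lij}z_j^\infty+O(e^{-\delta t})$$

for some $\delta>0$. A hidden unit therefore tends to $\pm1$ if the coefficient of $t$ is nonzero, and to $\tanh\sum_jw_{lij}z_j^\infty$ otherwise. In both cases the convergence is exponentially fast. By induction, the limiting hidden outputs are those of the network $\mathbf w$, either unchanged or under a clamping.

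On the lowest layer where $\mathbf v$ is nonzero, linear independence and analyticity make some coefficient of $t$ nonzero for almost every $\mathbf x$. If this is the output layer, then $|\mathbf y|\to\infty$. If it is a hidden layer, then either $|\mathbf y|\to\infty$ or $\mathbf y\to\mathbf y^S$ for some $S$. Thus $\liminf|\mathbf y|\ge B$ almost everywhere.

Choose $c$, independently of $B$, so that $|f|\le c$ with probability greater than $1/2$. For all large $t$ the error exceeds $B-c-1$ with probability greater than $1/2$. This gives a lower bound for each of the three performance functions that tends to infinity with $B$. By equation 2.1, $F(\mathbf w)$ is bounded independently of $B$. □

## 3 Level Curves

We now study the lines that do lie on an error surface. The same method handles algebraic curves.

**Definition 2.** For an open interval, let $\mathcal R$ be the ring of real analytic functions $c(t)$ on it that satisfy a nonzero polynomial equation $p(t,c(t))=0$. An *algebraic arc* is a map $\mathbf w(t)$ with components in $\mathcal R$. An *algebraic path* is a continuous map from $[0,1]$ to $W$ made of finitely many algebraic arcs and their endpoints. It is a *spline* if its arcs are polynomial.

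**Definition 3.** An arc or path is *level* if the training error is constant along it. It is *neutral* if every training output $\mathbf y(\mathbf x_\mu,\mathbf w(t))$ is constant along it.

We use the following theorem of Ax (1971). *Let $B_1,\dots,B_d$, with $d\ge1$, be analytic functions of one variable, no nontrivial rational linear combination of which is constant. Then the functions $B_h$ and $e^{B_h}$ generate a field of transcendence degree at least $d+1$ over the complex numbers.* Determining the algebraic curves in a transcendental set is a standard step in Diophantine geometry (Pila and Zannier 2008). Here Ax's theorem lets us treat a deep network as though it had one hidden layer.

**Lemma 2.** *Let $A_j(t)$ be the net inputs of all hidden and output units, on finitely many input vectors, along an algebraic arc. There are reals $\alpha_j,\beta_j$ with the following properties.*

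1. *$\beta_j=0$ if and only if $A_j$ is constant, and $(\alpha_i,\beta_i)=\pm(\alpha_j,\beta_j)$ if and only if $A_i=\pm A_j$.*
2. *Every polynomial identity among the $e^{\pm A_j}$, with coefficients in $\mathcal R$, remains true when each $A_j(t)$ is replaced by $\alpha_j+\beta_js$, where $s$ is a new variable independent of $t$.*

**Proof.** We may assume that some $A_j$ is nonconstant. Choose from the $A_j$ a basis for their rational span modulo constants, and divide it by a common denominator. This gives functions $B_1,\dots,B_d$ such that

$$A_j=\alpha_j+\sum_hk_{jh}B_h$$

with uniquely determined reals $\alpha_j$ and integers $k_{jh}$. Put $E_h=e^{B_h}$.

Each $\tanh A_j$ is a rational function of the $E_h$. Each net input is a combination of 1 and the $\tanh A_j$ with coefficients in $\mathcal R$. Hence every $B_h$ is algebraic over the field generated by $t,E_1,\dots,E_d$. By Ax's theorem, these $d+1$ functions are algebraically independent. It follows that the $E_h$ are algebraically independent over $\mathcal R$.

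An identity as in part 2 is therefore an identity of Laurent polynomials in the $E_h$, and we may substitute $e^{\lambda_hs}$ for $E_h$. Choose rationally independent reals $\lambda_h$ and set $\beta_j=\sum_hk_{jh}\lambda_h$. Both parts follow. □

The next step compares poles, as in Albertini *et al.* (1993) and Fefferman (1994).

**Lemma 3.** *Let $A_1,\dots,A_r$ be net inputs as in Lemma 2 that are nonconstant and distinct up to sign. Consider finitely many functions*

$$u_\nu=c_{\nu0}+\sum_{j=1}^rc_{\nu j}\tanh A_j,\qquad c_{\nu j}\in\mathcal R$$

*If $\sum_\nu u_\nu^2$ is constant, then $c_{\nu j}=0$ for all $\nu$ and all $j\ge1$.*

**Proof.** Clear denominators and apply Lemma 2. For each fixed $t$,

$$\sum_\nu\Big[c_{\nu0}(t)+\sum_jc_{\nu j}(t)\tanh(\alpha_j+\beta_js)\Big]^2\tag{3.1}$$

is constant in $s$. After changing signs, we may assume that every $\beta_j>0$.

Suppose some $c_{\nu j}(t)$ with $j\ge1$ is nonzero, and choose such a $j$ with $\beta_j$ largest. Consider the complex point $s=(i\pi/2-\alpha_j)/\beta_j$. Terms with smaller $\beta$ have all their poles farther from the real axis. Other terms with the same $\beta$ have poles with a different real part. So expression 3.1 has a double pole at this point, with coefficient $\sum_\nu c_{\nu j}(t)^2/\beta_j^2>0$. This is a contradiction. □

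Say that a unit *moves on* $\mathbf x_\mu$ along an arc if its net input on $\mathbf x_\mu$ is nonconstant. The units of a hidden layer that move on $\mathbf x_\mu$ fall into *classes*. Within a class, the net inputs equal a common function multiplied by signs $\epsilon_j$.

**Theorem 2.** *The following hold for every architecture and training set.*

1. *For squared error, every level spline is neutral. For cross-entropy, every level algebraic path is neutral.*
2. *Suppose that unit $i$ on layer $l\ge3$ does not move on $\mathbf x_\mu$ along an algebraic arc. Then every class $C$ for $\mathbf x_\mu$ on layer $l-1$ satisfies*

$$\sum_{j\in C}\epsilon_j\,w_{lij}(t)=0\qquad\text{for all }t\tag{3.2}$$

**Proof.** For part 2, apply Lemma 3 to the single function $u=I_{li}$.

For squared error, apply Lemma 3 to the components $u_\nu$ of the vectors $\mathbf y(\mathbf x_\mu,\mathbf w(t))-\mathbf f_\mu$. What remains of each $u_\nu$ comes from the target, the bias, and the units that do not move. It is therefore a polynomial in $t$. Real polynomials whose squares have a constant sum are constant.

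For cross-entropy, the product $\prod_\mu\sum_ce^{y_c-y_{c_\mu}}$ is constant. Make the substitution of Lemma 2. Each factor is at least 1, and it is unbounded in $s$ unless all of its outputs have the same slope $\beta$. Since $y_0=0$, this slope is zero. Hence the outputs are constant. □

Paths of zero squared error are of course also neutral. Before turning to the consequences for training sets, we use Lemma 3 to identify the generators in the setting of Section 2.

**Theorem 3.** *Fix the architecture and the density. For all targets outside a meager subset of $L_2(\rho)$, the generators of the $F_2$ surface are exactly the lines along which the input–output function is unchanged.*

**Proof.** Such lines are clearly generators. For any line $\ell=(\mathbf w,\mathbf v)$, write $\mathbf y_t=\mathbf y(\cdot,\mathbf w+t\mathbf v)$, and let $Y$ be the span of the functions $\mathbf y_t-\mathbf y_0$.

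Suppose first that $Y$ is finite-dimensional. It consists of analytic functions, so its coordinates in an orthonormal basis are linear combinations of finitely many point evaluations. Up to an additive constant, $F_2$ along the line is $\sum_\nu u_\nu^2$, where each $u_\nu$ is a coordinate of $\mathbf y_t-\mathbf y_0$ plus a constant. If this sum is constant, Lemma 3 makes each $u_\nu$ affine in $t$, and hence constant. Thus $\mathbf y_t=\mathbf y_0$.

Now suppose that $Y$ is infinite-dimensional for a line $\ell_0$. Choose $t_1,\dots,t_{2q+1}$ so that the functions $d_j(\ell)=\mathbf y_{t_j}-\mathbf y_0$ are independent at $\ell_0$. The matrix $\langle d_i(\ell_0),d_j(\ell)\rangle$ is invertible on a compact neighborhood $C$ of $\ell_0$. If $\ell$ is a generator, then

$$2\langle f,d_j(\ell)\rangle=\|\mathbf y_{t_j}\|^2-\|\mathbf y_0\|^2\qquad\text{for all }j\tag{3.3}$$

The targets that satisfy equations 3.3 for some $\ell\in C$ form a closed set. In any family $f=f_0+\sum_ic_id_i(\ell_0)$, the equations determine $\mathbf c\in R^{2q+1}$ as a smooth function of $\ell\in C\subset R^{2q}$. Almost every $\mathbf c$ is therefore missed, and the closed set has empty interior. Countably many neighborhoods $C$ cover all the lines in question. □

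Some targets must be excluded. Let $n=1$, let $\rho$ be smooth with compact support and finite Fisher information, and let $f=\rho'/(2\rho)$. Integration by parts shows that the networks $\tanh(x+t)$ all have error $1+\|f\|^2$.

## 4 Width Thresholds

For the rest of the paper the training set is finite.

**Definition 4.** A weight vector is *typical* if it satisfies the conclusions of Lemma 1 and if, in each unit on layers $3,\dots,K$, no nonempty signed sum of distinct nonbias weights is zero.

Almost every weight vector is typical, and interchanges and sign flips of hidden units preserve typicality. Let $V(\mathbf w)$ be the space of directions $\mathbf v$ such that

$$\sum_jv_{lij}\,z_{(l-1)j}(\mathbf x_\mu,\mathbf w)=0\qquad\text{for all }l,i,\mu$$

By induction on the layers, moving from $\mathbf w$ in such a direction changes no net input on the training set. The dimension of this space is

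$$\dim V(\mathbf w)=\sum_{l=1}^{K-1}M_{l+1}\,(M_l+1-\operatorname{rank}Z_l)\tag{4.1}$$

**Theorem 4.** *For either training error, the generators through a typical $\mathbf w$ are exactly the lines with direction in $V(\mathbf w)$. The surface is generated if and only if the inputs lie in a hyperplane or some hidden layer has at least $P$ units. If neither condition holds, no typical weight vector lies on a nonconstant neutral algebraic path.*

**Proof.** Consider a neutral algebraic arc that contains a typical $\mathbf w$ or has it as an endpoint. No identity 3.2 can hold, since by continuity it would hold at $\mathbf w$. The output units do not move, so Theorem 2 shows that no unit on layer $K-1$ moves on any training input. Repeating the argument down the layers, we find that no unit moves. Therefore $\mathbf w(t)-\mathbf w\in V(\mathbf w)$. Generators are neutral by Theorem 2, which proves the first assertion.

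If the inputs lie in a hyperplane, or if some hidden layer has $M_l\ge P$, then expression 4.1 is positive at every weight vector. Otherwise it is zero at every typical weight vector. In that case every arc of a neutral path that meets such a vector is constant, and hence so is the path. □

We next ask when generators can be strung together to join two solutions. This depends only on the last hidden layer. The construction in part 2 uses spare units in the manner of Kuditipudi *et al.* (2019) and Şimşek *et al.* (2021). Part 1 shows that its width requirement cannot be lowered.

**Theorem 5.**

1. *If $M_{K-1}<P$, then the output weights and the matrix $Z_{K-1}$ are constant along every neutral algebraic path from a typical $\mathbf w$. In particular, no level spline joins $\mathbf w$ to its image under an interchange or sign flip on the last hidden layer.*
2. *If $M_{K-1}\ge P$, any two typical weight vectors with the same training outputs are joined by a neutral polygon.*

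**Proof.** For part 1, equation 3.2 shows as before that no unit of the last hidden layer moves along the first arc. The columns of $Z_{K-1}$ are independent, so the output weights are constant too. This reasoning uses only the output weights and $Z_{K-1}$, so it applies to each arc in turn. An interchange or sign flip on this layer changes the output weights of a typical vector.

For part 2, call a hidden unit *idle* if no path of nonzero weights leads from it to an output. Each of the following operations consists of one or two neutral segments.

- Reset the incoming weights of idle units.
- Replace the output weights by others that give the same training outputs.
- *Relocate* a unit, by copying its incoming weights to an idle unit on its layer and then transferring its outgoing weights to the copy.

A *basis* is a list of $P-1$ incoming weight vectors for the last hidden layer whose outputs, together with the constant 1, span $R^P$. We claim that, with the lower layers fixed, any basis can be *installed* in units $1,\dots,P-1$, leaving all other units of that layer with zero outgoing weights.

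First change the output weights so that they use only a set $T$ of units whose outputs, together with 1, are independent. Since $|T|\le P-1$, some unit always lies outside $T$. Suppose that units $1,\dots,j-1$ belong to $T$ and hold the first $j-1$ basis vectors. If unit $j$ is in $T$, relocate it to a unit outside $T$, which takes its place in $T$. Now write the $j$th basis vector into unit $j$ and add this unit to $T$. If a linear relation appears, it involves a unit of $T$ other than $1,\dots,j$. Use the relation to make that unit's outgoing weights zero, and remove it from $T$. This proves the claim.

If $K=3$, install a fixed basis, which exists by Lemma 1, and set the weights of the other hidden units to zero. The result depends only on the training outputs, so we are done.

Let $K>3$. A *chain from layer $l$* consists of one unit on each of the layers $l,\dots,K-2$. Its first unit takes $P$ distinct values, and each later unit reads only its predecessor, with weight 1 and bias 0. By the proof of Lemma 1, there is a basis that reads only the top unit of the chain.

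At a typical vector, any unit on layer $K-2$ is a chain. Install a basis that reads it. Whenever the installed basis reads a chain from layer $l$, all other units on layers $l,\dots,K-2$ are idle. If $l>2$, use these units to build a chain from an original unit on layer $l-1$, and install a basis that reads the new chain. Continuing downward, we reach a chain from layer 2.

Repeat the operation once more, using idle units to build a chain whose first unit has fixed weights that separate the inputs. Relocate its units to position 1 on their layers, install a fixed basis, and set the weights of all other hidden units to zero. Again the result depends only on the training outputs. □

## 5 Moving the Hidden Units

The results of Section 4 leave out some natural networks, such as those whose output weights are all $\pm1$. There equation 3.2 can hold, and a unit may be canceled by a different partner on each training input. We now show that, with one hidden layer, this requires an enormous width.

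Call the inputs *generic* if their coordinates are algebraically independent over the rationals. Almost every choice of inputs is generic. Write $\tilde{\mathbf x}_\mu=(1,\mathbf x_\mu)$. Two distinct points $\mathbf p,\mathbf p'\in R^{n+1}$ *collide on* $\mathbf x_\mu$ if $(\mathbf p-\mathbf p')\cdot\tilde{\mathbf x}_\mu=0$.

The next lemma extends a planar theorem of Matoušek *et al.* (2008) to all dimensions. The reduction by linear algebra to a question about edge-colored graphs follows their approach.

**Lemma 4.** *Let the inputs be generic, and let $X\subset R^{n+1}$ satisfy $2\le|X|\le N$. Suppose that, for each point of $X$, there are at least $Q$ inputs on which it collides with some other point of $X$. Then*

$$Q\le12(n+1)\ln N\,\ln(2\log_2N)$$

**Proof.** Put $D=n+1$ and suppose the inequality fails. For each input, pair off as many colliding points as possible, and label the resulting edges with that input. A set of $c\ge2$ mutually colliding points gives at least $c/3$ pairs. We obtain a multigraph with at least $Q|X|/3$ edges, in which edges with the same label are disjoint.Let $e(U)$ count the edges inside $U$. Choose $U\subset X$, with $|U|\ge2$, to maximize

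$$\lambda=\frac{e(U)}{|U|\ln|U|}$$

Then $\lambda\ge Q/(3\ln N)>4D\ln(2\log_2N)$. From now on we use only the edges inside $U$.

If $B$ is a nonempty proper subset of $U$, maximality shows that the number of edges leaving $B$ is at least

$$\lambda\big(|U|\ln|U|-|B|\ln|B|-|U\setminus B|\ln|U\setminus B|\big)\ge\lambda|B|\ln\frac{|U|}{|B|}$$

Each label accounts for at most $|B|$ of these edges. So at least $\lambda\ln(|U|/|B|)$ different labels leave $B$.

Switch the labels on at independent exponential times of mean 1. Let $\kappa(\tau)$ be the number of connected components formed by the edges that are on at time $\tau$. Suppose the present components are $B_1,\dots,B_\kappa$. A label that leaves $j>0$ of them is still off. Switching it on lowers $\kappa$ by at least $j/2$, and so lowers $\ln\kappa$ by at least $j/(2\kappa)$. Summing over labels, the expected rate of decrease of $\ln\kappa$ is at least

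$$\frac{\lambda}{2\kappa}\sum_{i=1}^\kappa\ln\frac{|U|}{|B_i|}\ge\frac\lambda2\ln\kappa$$

by convexity. Thus $E[\ln\kappa(\tau)]\le e^{-\lambda\tau/2}\ln N$, and

$$\Pr[\kappa(\tau)>1]\le e^{-\lambda\tau/2}\log_2N$$

At $\tau=1/(2D)$ this is less than $1/2$, and each label is on with probability at most $1/(2D)$. Now assign the labels independently and uniformly to $2D$ groups. Each group connects $U$ with probability greater than $1/2$. Hence there are $D$ disjoint groups of labels, each of which connects $U$.

Consider the linear equations $(\mathbf p_a-\mathbf p_b)\cdot\tilde{\mathbf x}_\mu=0$, one for each edge $ab$ with label $\mu$, in unknown vectors $\mathbf p_a$ for $a\in U$. Choose $D$ affinely independent points, and temporarily replace all inputs in the $g$th group by the $g$th point. By connectedness, every solution then has all the $\mathbf p_a$ equal. So some minor of order $D(|U|-1)$ is a nonzero integer polynomial in the inputs.

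This minor does not vanish at generic inputs, so there too every solution has all the $\mathbf p_a$ equal. But the points of $U$ themselves are a solution, which is a contradiction. □

Now let $K=3$ and $M_2=k$. Write $\mathbf u_i\in R^{n+1}$ for the incoming weights of hidden unit $i$, including its bias. To *reduce* an arc, first merge the units whose functions $\mathbf u_i(t)$ agree up to sign, adding their outgoing weights with the corresponding signs. Then delete the units whose outgoing weights are identically zero. This does not change the network output. We regard the units that remain as nonredundant.

**Theorem 6.** *Let the network have one hidden layer of $k$ units, and let the inputs be generic. If*

$$P>n+12(n+1)\ln(2k)\,\ln(2\log_2 2k)\tag{5.1}$$

*then, after reduction, every neutral algebraic arc has constant incoming weights in all its hidden units. If instead $P\le n\lfloor\log_2k\rfloor$, there is a neutral line that is unchanged by reduction and along which incoming weights vary.*

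**Proof.** Suppose that a reduced neutral arc has units with nonconstant $\mathbf u_i$. Any $n+1$ of the $\tilde{\mathbf x}_\mu$ are independent, so each of these units moves on at least $P-n$ inputs.

On such an input the unit cannot be alone in its class, for equation 3.2 would make its outgoing weights identically zero. There is therefore another unit $j$, also with nonconstant incoming weights, such that

$$\mathbf u_i(t)\cdot\tilde{\mathbf x}_\mu=\pm\,\mathbf u_j(t)\cdot\tilde{\mathbf x}_\mu\qquad\text{for all }t$$

Choose $t_0$ at which the vectors $\pm\mathbf u_i(t_0)$ belonging to these units are all distinct. They form a set of at most $2k$ points, each of which has a collision on at least $P-n$ inputs. Lemma 4 contradicts inequality 5.1.

For the second assertion we use the classical cube construction of discrete tomography (see Matoušek *et al.* 2008). Split the inputs into $h=\lfloor\log_2k\rfloor$ groups, each with at most $n$ members. Choose a vector $\mathbf d_g$ of length $3^g$ orthogonal to the $\tilde{\mathbf x}_\mu$ in group $g$. Fix nonzero vectors $\mathbf a\in R^m$ and $\mathbf v\in R^{n+1}$. For each $S\subset\{1,\dots,h\}$, take a unit with incoming weights

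$$\mathbf u+t\mathbf v+\sum_{g\in S}\mathbf d_g$$

and outgoing weights $(-1)^{|S|}\mathbf a$.

On an input in group $g$, units whose sets differ only in $g$ cancel. So these $2^h$ units contribute nothing to the training outputs, for any $t$. Their incoming weight functions are distinct up to sign. Any remaining units can be given fixed weights that are nonzero and distinct up to sign. □

Put $r=P/n$. For large $r$, the least width that allows a nonredundant unit to move thus lies between $\exp(cr/\ln r)$ and $2^{\lceil r\rceil}$, where $c>0$ is an absolute constant.

Theorem 6 also shows that the ability to drop a unit, which underlies the constructions of Kuditipudi *et al.* (1919) in approximate form, is necessary for exact motion.

**Corollary 1.** *Assume one hidden layer, generic inputs, and inequality 5.1. A weight vector lies on a nonconstant neutral algebraic path if and only if some hidden unit can be deleted, and the output weights refitted, without changing any training output.*

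**Proof.** If a unit can be deleted, move the output weights in a straight line to their refitted values, and then vary the incoming weights of that unit.

If no unit can be deleted, every unit has a nonzero outgoing weight and the columns of $Z_2$ are independent. In particular, the $\mathbf u_i$ are distinct up to sign. Reduction therefore leaves unchanged any arc that contains this weight vector or ends at it. By Theorem 6 the incoming weights are constant on such an arc, and by independence the output weights are constant too. □

Lemma 4 has a consequence outside neural networks. Two different multisets of $k$ points in $R^{n+1}$ differ by a signed measure with at most $2k$ atoms. If their projections along every $\tilde{\mathbf x}_\mu$ agree, each atom has a collision on every input. Hence $O(n\log k\log\log k)$ generic projections determine all such multisets, for $k\ge3$. This may be compared with the bound of order $nk$ in Dym *et al.* (2025).

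## 6 Implications

Chen *et al.* hoped that generators might open a route to the geometry of error surfaces. For inputs drawn from a density, Theorem 1 shows that they never cover the surface, and Theorem 3 shows that for a generic target the mean squared error surface has only the obvious ones. For a training set not contained in a hyperplane, they cover the surface exactly when some hidden layer is as wide as the training set.

Thus the number of weights and the width play different roles. A network with a million weights, one output, and ten thousand training examples has solution manifolds of dimension close to a million. If its hidden layers have at most a thousand units and the inputs do not lie in a hyperplane, a typical point of such a manifold lies on no algebraic curve within it.

In networks of this kind, the nearly flat polygons and Bézier curves found in experiments cannot be approximations to an exactly flat curve of the same degree between typical solutions. Indeed, fix the two endpoints and bound the number of pieces, their degree, and the size of the weights. The resulting family of splines is compact, so the variation of the error along its members has a positive minimum. We have not estimated this minimum, and it may be very small. Our results therefore place no quantitative limit on approximate connectivity.

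Two other limits should be stated. The arguments of Sections 3 to 5 rely on the transcendence of *tanh*, and do not extend to piecewise linear activation functions, whose squared error level sets are semialgebraic. Theorem 6 is restricted to one hidden layer, and its two bounds differ by a factor of order $\log\log k$. We do not know whether this factor can be removed.
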